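\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{A short solution of a robust stochastic control problem with an application to monotone mean-variance problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen, Hua and Luo on the optimal pair and the value of a robust control problem with a monotone mean-variance criterion. The assumptions are theirs: the filtration is Brownian, the state is scalar and linear, the coefficient of the state in the drift is a BMO integrand, the other coefficients are bounded, and the control enters the diffusion through a uniformly nondegenerate square matrix. We solve both of their backward stochastic differential equations (BSDEs) by the first two conditional moments of one pricing kernel. A single elementary estimate for linear equations controls the state and all powers of this kernel, and the saddle point follows by completing a square. The agreement with the mean-variance problem and the application to portfolio selection then take a few lines.
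\end{abstract}

\noindent\textbf{Key words}: robust stochastic control, monotone mean-variance, pricing kernel, BSDEs.

\noindent\textbf{MSC-classification}: 91B16, 93E20, 60H30, 91G10.

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{Mar} can rank a payoff below a smaller one. Maccheroni et al.\ \cite{MMRT} removed this defect by passing to the monotone mean-variance (MMV) criterion, a worst-case expectation with a quadratic penalty on the density. One line of research compares the two criteria through terminal wealth. Strub and Li \cite{SL} showed that they have the same optimizers when prices are continuous, and \v{C}ern\'y \cite{Cer} characterized their agreement in semimartingale markets. Li, Liang and Pang \cite[Section 2]{LLP} gave a brief martingale argument for complete markets. They start from a square-integrable pricing kernel and the assumption that the attainable claims are those satisfying the budget equation.

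A second line of research computes optimal feedback strategies by dynamic verification; see Trybu{\l}a and Zawisza \cite{TZ}, Shen and Zou \cite{SZ}, and Hu, Shi and Xu \cite{HSX}. In this line, Chen, Hua and Luo \cite{CHL} treated the state equation
$$
dX_t=(A_tX_t+u_t'B_t)dt+(X_tC_t'+u_t'D_t)dW_t,\qquad X_0=x,
$$
where $A$ is a possibly unbounded BMO integrand, $B,C,D$ are bounded, and $D$ is square and uniformly nondegenerate. Their main result \cite[Theorem 3.3]{CHL} expresses the optimal pair and the value of the MMV problem through two BSDEs. They solve each BSDE under its own change of measure, with repeated use of the John--Nirenberg inequality, and then verify optimality along a family of auxiliary processes. The MV problem is solved separately by Lagrange duality \cite[Theorem 4.1]{CHL}.

In this paper, we prove both theorems under the same assumptions, together with the solvability of the state equation and of the BSDEs. The proof rests on three observations about the pricing kernel $H$.
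\begin{enumerate}
\item Every real power of $H$ solves an equation of the same type as the state equation. The estimate that makes the control problem well defined therefore also bounds all conditional moments of $H$.
\item The two BSDEs, with unknowns $h$ and $Y$, say that $H/h$ and $(H/h)^2Y$ have no drift. Hence $h_t=H_t/\E_t[H_T]$ and $Y_t=\E_t[H_T^2]/(\E_t[H_T])^2$.
\item The candidate feedback produces a terminal state that is affine in $H_T$. For either criterion, optimality is then a quadratic identity at time $T$.
\end{enumerate}
From stochastic calculus we need only basic It\^o calculus, martingale representation and Doob's $L^2$ inequality. We do not use Girsanov's theorem, the John--Nirenberg or Fefferman inequalities, a fixed-point argument, quadratic BSDE theory or Lagrange duality. No result of \cite{CHL} is assumed.

Several ingredients are known. Finding the optimal claim and then replicating it is the classical martingale method; see \cite{BJPZ} for MV problems. The optimal claim, and the use of the normalized kernel as the worst-case density, appear in \cite[Section 2]{LLP}, which is the closest precedent for the third observation. That argument does not provide the integrability of the kernel, the admissibility of the control or its feedback form. Linearizing a Riccati equation by taking reciprocals is familiar from Lim and Zhou \cite{LZ}, and \cite{CHL} already represents $1/h$ and $Y$ as conditional expectations under two changed measures. Normalized conditional second moments such as $Y$ are standard in quadratic hedging \cite{CK}. Estimates more general than Lemma \ref{linear} are due to Delbaen and Tang \cite[Lemma 1.4 and Theorem 2.1]{DT}; we prove the case we need by the usual level-set argument for Carleson measures. Taking logarithms to obtain a BMO bound is also classical \cite[Chapter 2]{Kaz}. Our contribution is the short route through these ideas, in particular the first observation and its use for both BSDEs at once.

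Section \ref{s2} states the problem and proves the linear estimate. Section \ref{s3} solves the BSDEs and proves the main theorem. Section \ref{s4} treats the MV criterion, and Section \ref{s5} specializes to portfolio selection. The investment-reinsurance model with jumps in \cite[Section 5.2]{CHL} lies outside the main theorem and is not considered here.

\section{Formulation of the problem}\label{s2}

Fix $T>0$ and an $n$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\PP)$, with augmented natural filtration $\{\mathcal F_t\}$. We write $\E_\tau$ for $\E[\,\cdot\mid\mathcal F_\tau]$ and a prime for transposition. All processes are progressively measurable, and integrands of $dW$ are almost surely square integrable on $[0,T]$. We use the following spaces, with dimensions given by the context:
\begin{align*}
L^2&:\quad \|\varphi\|_2^2:=\E\int_0^T|\varphi_t|^2dt<\infty;\\
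\mathcal S^2&:\quad \varphi\text{ is continuous and }\|\varphi\|_{0,T}<\infty,\text{ where }\|\varphi\|_{s,t}^2:=\E\Big[\sup_{s\leqslant r\leqslant t}|\varphi_r|^2\Big];\\
\BMO&:\quad \|\varphi\|_{\BMO}^2:=\sup_{\tau}\Big\|\E_\tau\int_\tau^T|\varphi_t|^2dt\Big\|_\infty<\infty.
\end{align*}
The last supremum is over stopping times $\tau\leqslant T$. For a random variable, $\|\cdot\|_2$ is the $L^2(\PP)$ norm. Note that $\BMO$ is a vector space that contains the bounded processes and is stable under multiplication by them.

The controls are the $\R^n$-valued processes $u\in\Pi:=L^2$, and the state $X=X^u$ solves
\begin{equation}\label{state}
dX_t=(A_tX_t+u_t'B_t)dt+(X_tC_t'+u_t'D_t)dW_t,\qquad X_0=x\in\R.
\end{equation}

\noindent\textbf{Assumption (A).} The scalar process $A$ belongs to $\BMO$. The $\R^n$-valued processes $B,C$ and the $\R^{n\times n}$-valued process $D$ are bounded, and $DD'\geqslant\delta I_n$ for a constant $\delta>0$.

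\medskip
For an $\R^n$-valued integrand $\eta$, put $\Lambda_t^\eta:=\exp(\int_0^t\eta_s'dW_s-\frac12\int_0^t|\eta_s|^2ds)$. Let $\mathcal A$ be the set of $\eta$ for which $\Lambda^\eta$ is a square-integrable martingale on $[0,T]$, and let $d\PP^\eta:=\Lambda_T^\eta d\PP$. Given $\theta>0$, the robust control problem is
\begin{equation}\label{MMV}
\sup_{u\in\Pi}\inf_{\eta\in\mathcal A}J(\eta,u),\qquad
J(\eta,u):=\E^{\PP^\eta}\Big[X_T^u+\frac1{2\theta}(\Lambda_T^\eta-1)\Big].
\end{equation}
Part (ii) of the next lemma shows that, under (A), equation \eqref{state} has a unique solution $X^u\in\mathcal S^2$ for each $u\in\Pi$. In particular, $J$ is finite.

\begin{lemma}\label{linear}
Let $\alpha\in\BMO$ and $0\leqslant s\leqslant T$.

\emph{(i)} For $t\in[s,T]$ and every continuous adapted scalar process $X$ on $[s,t]$,
$$
\E\int_s^t|\alpha_r|^2X_r^2dr\leqslant\|\alpha\|_{\BMO}^2\|X\|_{s,t}^2.
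$$

\emph{(ii)} Let $\alpha$ be scalar, $c$ bounded, $f,g\in L^2$, and $\xi$ bounded and $\mathcal F_s$-measurable. Then
\begin{equation}\label{lin}
dX=(\alpha X+f)dt+(Xc+g)'dW,\qquad X_s=\xi,
\end{equation}
has a unique solution on $[s,T]$, and $\|X\|_{s,T}\leqslant K(\|\xi\|_2+\|f\|_2+\|g\|_2)$. The constant $K$ depends only on $T$, $\|\alpha\|_{\BMO}$ and $\|c\|_\infty$.
\end{lemma}

\begin{proof}
(i) For $\lambda>0$, let $\tau:=\inf\{r\in[s,t]:X_r^2>\lambda\}\wedge t$. Conditioning on $\mathcal F_\tau$ gives
$$
\E\int_s^t|\alpha_r|^2\mathbf 1_{\{X_r^2>\lambda\}}dr
\leqslant\E\Big[\mathbf 1_{\{\tau<t\}}\int_\tau^T|\alpha_r|^2dr\Big]
\leqslant\|\alpha\|_{\BMO}^2\,\PP\Big(\sup_{s\leqslant r\leqslant t}X_r^2>\lambda\Big).
$$
Now integrate over $\lambda$.

(ii) With $\Phi_t:=\exp(\int_s^t(\alpha-\frac12|c|^2)dr+\int_s^tc'dW)$, the equation is equivalent to $d(X/\Phi)=\Phi^{-1}[(f-c'g)dt+g'dW]$. This gives existence and uniqueness. Let $X^k$ be $X$ stopped when $|X|$ first reaches $k>\|\xi\|_\infty$. Apply Cauchy--Schwarz and (i) to the drift, and Doob's inequality to the stochastic integral. For $s\leqslant t_1\leqslant t_2\leqslant T$, we get
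$$
\|X^k\|_{t_1,t_2}\leqslant\|X^k_{t_1}\|_2+\sqrt{t_2-t_1}\,\big(\|\alpha\|_{\BMO}+2\|c\|_\infty\big)\|X^k\|_{t_1,t_2}+\sqrt T\|f\|_2+2\|g\|_2.
$$
Divide $[s,T]$ into intervals so short that the coefficient of $\|X^k\|_{t_1,t_2}$ on the right is at most $1/2$; their number can be bounded in terms of $T$, $\|\alpha\|_{\BMO}$ and $\|c\|_\infty$. Absorb this finite term into the left side, iterate over the intervals, and let $k\to\infty$.
\end{proof}

\section{Optimal pair for the robust control problem}\label{s3}

Under (A), the matrix $D^{-1}$ is bounded. Hence $\beta:=D^{-1}B$ is bounded and $a:=A-\beta'C$ belongs to $\BMO$. The pricing kernel is
$$
H_t:=\exp\Big(-\int_0^t\big(a_s+\tfrac12|\beta_s|^2\big)ds-\int_0^t\beta_s'dW_s\Big),
\qquad dH=-H(a\,dt+\beta'dW).
$$

\begin{lemma}\label{moments}
Under assumption (A), for every $p\in\R$ we have $H^p\in\mathcal S^2$, and there is a constant $K_p$ such that
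\begin{equation}\label{mom}
K_p^{-1}H_t^p\leqslant\E_t[H_T^p]\leqslant K_pH_t^p,\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $F\in\mathcal F_s$. The process $\mathbf 1_F(H/H_s)^p$ solves \eqref{lin} with $\alpha=-pa+\frac12p(p-1)|\beta|^2$, $c=-p\beta$, $f=0$, $g=0$ and $\xi=\mathbf 1_F$. Thus
$$
\E\Big[\mathbf 1_F\sup_{s\leqslant t\leqslant T}(H_t/H_s)^{2p}\Big]\leqslant K^2\PP(F),
$$
where $K$ does not depend on $s$ or $F$. As $p$, $s$ and $F$ are arbitrary, this proves $H^p\in\mathcal S^2$ and the upper bound. The lower bound follows from Jensen's inequality $\E_t[H_T^p]\geqslant1/\E_t[H_T^{-p}]$.
\end{proof}

\subsection{The two BSDEs with unbounded coefficients}

The equations introduced in \cite{CHL} are
\begin{align}
dh&=\Big(-ah+\beta'L+\frac{|L|^2}{h}\Big)dt+L'dW, & h_T&=1,\label{h}\\
dY&=\big(-|\phi|^2Y+2\phi'Z\big)dt+Z'dW, & Y_T&=1,\label{Y}
\end{align}
where $\phi:=\beta+L/h$. Put
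$$
M_t:=\E_t[H_T],\qquad N_t:=\E_t[H_T^2].
$$
By Lemma \ref{moments}, martingale representation and Doob's inequality, these are strictly positive It\^o processes in $\mathcal S^2$. By continuity, they satisfy the bounds \eqref{mom} for all $t$ simultaneously.

\begin{lemma}\label{bsde}
Under assumption (A), equation \eqref{h} has a unique solution $(h,L)$ with $h$ bounded below by a positive constant. For this $(h,L)$, equation \eqref{Y} has a unique solution $(Y,Z)$ with $Y$ bounded. They satisfy
\begin{equation}\label{formulas}
h=\frac HM,\qquad Y=\frac N{M^2},\qquad dM=-M\phi'dW,\qquad dN=-N\psi'dW,
\end{equation}
where $\psi:=2\phi-Z/Y$. Moreover, $h$ is bounded, $Y\geqslant1$, and $\phi,L,Z\in\BMO$.
\end{lemma}

\begin{proof}
For any strictly positive It\^o process $h$ with $dh=b\,dt+L'dW$, and with $\phi=\beta+L/h$, It\^o's formula gives
$$
d\Big(\frac Hh\Big)=\frac Hh\Big[\frac{-ah+\phi'L-b}{h}\,dt-\phi'dW\Big].
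$$
So \eqref{h} holds exactly when $H/h$ is a local martingale with terminal value $H_T$. Hence $h:=H/M$ gives a solution, and $dM=-M\phi'dW$. Next, for any It\^o process $Y$ with $dY=\nu\,dt+Z'dW$,
$$
d(M^2Y)=M^2\big[(\nu+|\phi|^2Y-2\phi'Z)dt+(Z-2Y\phi)'dW\big].
$$
So \eqref{Y} holds exactly when $M^2Y$ is a local martingale with terminal value $H_T^2$. Hence $Y:=N/M^2$ gives a solution, and $dN=-N\psi'dW$. By \eqref{mom}, the processes $h$, $1/h$ and $Y$ are bounded, and $Y\geqslant1$ by Jensen's inequality.

For any solutions in the stated classes, the two local martingales are dominated by multiples of $\sup_tH_t$ and $\sup_tM_t^2$. They are therefore martingales and equal $M$ and $N$. This determines $h$ and $Y$, and with them $L$ and $Z$.

Finally, let $(G,\zeta,p)$ be $(M,\phi,1)$ or $(N,\psi,2)$. The process $U:=\ln(H^p/G)$ is bounded by \eqref{mom}, and
$$
dU=\big(\tfrac12|\zeta|^2-pa-\tfrac p2|\beta|^2\big)dt+(\zeta-p\beta)'dW.
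$$
Integrate from a stopping time $\tau\leqslant T$ to $\inf\{t\geqslant\tau:\int_\tau^t|\zeta|^2ds\geqslant k\}\wedge T$, take $\E_\tau$, and let $k\to\infty$. This yields
$$
\tfrac12\E_\tau\int_\tau^T|\zeta|^2dt\leqslant2\|U\|_\infty+p\sqrt T\|a\|_{\BMO}+\tfrac p2T\|\beta\|_\infty^2.
$$
Thus $\phi$ and $\psi$ belong to $\BMO$, and so do $L=h(\phi-\beta)$ and $Z=Y(2\phi-\psi)$.
\end{proof}

\begin{remark}\rm
The solutions constructed in \cite[Lemmas 3.1 and 3.2]{CHL} lie in these classes, so they are the ones above. The positive lower bound on $h$ is listed there as a further property, but it must be read as part of the uniqueness class. To see this, take $n=1$ and $A=B=C=0$. Let $dS=S(T-t)^{-1/2}dW$ on $[0,T)$ with $S_0=1$; setting $S_T=0$ makes $S$ a continuous local martingale on $[0,T]$. Both $h=1$ and $h=1/(1+S)$ are bounded positive solutions of \eqref{h}. In both cases $L\in\BMO$, because $d(h^2)=3L^2dt+2hL\,dW$.
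\end{remark}

\subsection{Optimal pair}

We now prove \cite[Theorem 3.3]{CHL}. The density in the feedback is printed there as $\Lambda^\eta$. For the optimal pair it is $\Lambda^{\hat\eta}$, as in Step 1 of the proof given there.

\begin{Theorem}\label{main}
Under assumption (A), let $(h,L)$ and $(Y,Z)$ be the solutions in Lemma \ref{bsde}, and set
\begin{align}
\hat\eta&=-D^{-1}B-h^{-1}L,\label{etahat}\\
\hat u&=(hD')^{-1}\Big(\frac{\Lambda^{\hat\eta}}\theta\big[(D^{-1}B+h^{-1}L)Y-Z\big]-X^{\hat u}L-hX^{\hat u}C\Big).\label{uhat}
\end{align}
The state equation with this feedback has a unique solution, and $(\hat\eta,\hat u)\in\mathcal A\times\Pi$. The pair is a saddle point of \eqref{MMV}, that is,
$$
J(\hat\eta,u)\leqslant J(\hat\eta,\hat u)\leqslant J(\eta,\hat u)\qquad\text{for all }(\eta,u)\in\mathcal A\times\Pi,
$$
and
$$
\sup_{u\in\Pi}\inf_{\eta\in\mathcal A}J(\eta,u)=J(\hat\eta,\hat u)=V:=xh_0+\frac1{2\theta}(Y_0-1).
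$$
\end{Theorem}

\begin{proof}
\textbf{Step 1: admissibility.} Since $\hat\eta=-\phi$, we read from \eqref{formulas} that $\hat\Lambda:=\Lambda^{\hat\eta}=M/M_0=h_0M$. Hence $\hat\eta\in\mathcal A$, $\hat\Lambda_T=h_0H_T$ and $\E[\hat\Lambda_T^2]=h_0^2N_0=Y_0$.

By the product rule and $H>0$, the state equation \eqref{state} is equivalent to
\begin{equation}\label{HX}
d(HX)=H\big(D'u+X(C-\beta)\big)'dW,\qquad X_0=x.
\end{equation}
Insert the feedback \eqref{uhat}. Since $H\hat\Lambda/h=h_0M^2$ and $M^2(Y\phi-Z)=N(\psi-\phi)$, the equation becomes
$$
d(HX)=\Big(\frac{h_0}\theta N(\psi-\phi)-HX\phi\Big)'dW.
$$
In terms of $Q:=HX+h_0N/\theta$, this is $dQ=-Q\phi'dW$, the linear equation satisfied by $M$. Equivalently, $Q/M$ is constant, with value $\gamma:=Q_0/M_0=h_0x+Y_0/\theta$. So the closed-loop equation has exactly one solution, namely
\begin{equation}\label{Xhat}
X^{\hat u}=\frac1h\Big(\gamma-\frac{\hat\Lambda Y}\theta\Big),\qquad\text{and}\qquad X_T^{\hat u}=\gamma-\frac{\hat\Lambda_T}\theta.
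\end{equation}
Both $\hat\Lambda$ and $X^{\hat u}$ belong to $\mathcal S^2$, and in \eqref{uhat} each is multiplied by a process in $\BMO$. Lemma \ref{linear}(i) gives $\hat u\in\Pi$.

\textbf{Step 2: optimality.} For $u\in\Pi$, both $H$ and $X^u$ belong to $\mathcal S^2$. The local martingale in \eqref{HX} is therefore a martingale, which gives the budget equation
\begin{equation}\label{budget}
\E[\hat\Lambda_TX_T^u]=h_0x.
\end{equation}
By definition, $J(\eta,u)=\E[\Lambda_T^\eta X_T^u]+\frac1{2\theta}(\E[(\Lambda_T^\eta)^2]-1)$. Thus \eqref{budget} gives $J(\hat\eta,u)=V$ for every $u\in\Pi$. For every $\eta\in\mathcal A$, \eqref{Xhat} gives
$$
J(\eta,\hat u)=\gamma-\frac1\theta\E[\Lambda_T^\eta\hat\Lambda_T]+\frac1{2\theta}\big(\E[(\Lambda_T^\eta)^2]-1\big)
=V+\frac1{2\theta}\E\big[(\Lambda_T^\eta-\hat\Lambda_T)^2\big].
$$
These two identities prove the saddle-point inequalities. They also show that $\inf_\eta J(\eta,u)\leqslant V$ for every $u$, with equality at $\hat u$.
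\end{proof}

\section{Connection with the mean-variance control problem}\label{s4}

The budget equation also yields \cite[Theorem 4.1]{CHL}.

\begin{Theorem}\label{mv}
Under assumption (A), the control $\hat u$ of Theorem \ref{main} is the unique maximizer of $\E[X_T^u]-\frac\theta2\Var(X_T^u)$ over $\Pi$, and the maximum is $V$.
\end{Theorem}

\begin{proof}
Let $u\in\Pi$ and $\Delta:=X_T^u-X_T^{\hat u}=X_T^u+\hat\Lambda_T/\theta-\gamma$. By \eqref{budget},
$$
\Var(\Delta)=\Var(X_T^u)+\frac2\theta\big(h_0x-\E[X_T^u]\big)+\frac{Y_0-1}{\theta^2}.
$$
Rearranging, we obtain
$$
\E[X_T^u]-\frac\theta2\Var(X_T^u)=V-\frac\theta2\Var(\Delta).
$$
So the maximum is $V$, and $\hat u$ attains it. If $u$ attains it too, then $\Delta$ is constant, and the constant is zero by \eqref{budget}. The martingale $H(X^u-X^{\hat u})$ then vanishes, and \eqref{HX} gives $u=\hat u$, $\PP\otimes dt$-a.e.
\end{proof}

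\section{Application to MMV and MV portfolio selection}\label{s5}

Take a bank account with interest rate $r$ and $n$ stocks with excess return vector $\mu$ and $n\times n$ volatility matrix $\sigma$. If $\pi\in\Pi$ lists the amounts held in the stocks, wealth evolves by
$$
dX_t=(r_tX_t+\pi_t'\mu_t)dt+\pi_t'\sigma_tdW_t,\qquad X_0=x.
$$

\noindent\textbf{Assumption (B).} The rate $r$ belongs to $\BMO$, the processes $\mu$ and $\sigma$ are bounded, and $\sigma\sigma'\geqslant\delta I_n$ for a constant $\delta>0$.

\medskip
This is assumption (A) for $(A,B,C,D)=(r,\mu,0,\sigma)$. Theorems \ref{main} and \ref{mv} therefore give the portfolio result of \cite[Section 5.1]{CHL}.

\begin{corollary}
Under assumption (B), let $(h,L)$ and $(Y,Z)$ be given by Lemma \ref{bsde} with $a=r$ and $\beta=\sigma^{-1}\mu$. Then
$$
\hat\eta=-\sigma^{-1}\mu-h^{-1}L,\qquad
\hat\pi=-(h\sigma')^{-1}\Big(\frac{\Lambda^{\hat\eta}}\theta(Y\hat\eta+Z)+X^{\hat\pi}L\Big)
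$$
form a saddle point of the MMV problem, and $\hat\pi$ is the unique optimal MV portfolio. Both problems have the value $xh_0+(Y_0-1)/(2\theta)$.
\end{corollary}

\begin{remark}\rm
In this market, $1/h_t=\E_t[H_T]/H_t$ is the price of the zero-coupon bond maturing at $T$. The worst-case measure $\PP^{\hat\eta}$ is thus the $T$-forward measure (see \cite{GER}), and $Y_0-1$ is the variance of its density.
\end{remark}

\end{document}
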